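# Balanced Sequences for Superadditive Multimodular Costs: Optimality and the Role of the Phase

Claude

*Autonomous unpublished manuscript*

**Abstract**

The optimization theorem of Altman, Gaujal and Hordijk for balanced sequences requires every one-step cost to be multimodular. We assume only that the cumulative cost is nonnegative, increasing, multimodular and superadditive. Under a lower bound on the admission rate, we prove that the balanced sequence with phase 0 minimizes the average cost, and that every phase does so at all rates but at most one. We then determine exactly which pairs of rate and phase are optimal for all such costs. For each remaining pair, and almost all pairs are of this kind, the earlier theorem as stated fails for some cost. When the cumulative cost is also finite and additive up to a constant, balanced sequences are optimal up to a constant at every finite horizon. This applies to the work lost in a finite buffer whose service requirements and service capacities are independent stationary sequences.

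**Keywords** Multimodular functions, balanced sequences, superadditivity, admission control, finite buffers.

## 1 Introduction

A controller that cannot observe a queue, and must admit a fraction $p$ of the arrivals, should spread its admissions evenly. Hajek [5] introduced multimodular functions to prove this for an exponential server. His general result says that the balanced sequence

$$a^p_k(\theta)=\lfloor kp+\theta\rfloor-\lfloor (k-1)p+\theta\rfloor,$$

with rate $p$ and phase $\theta$, minimizes the time average of a multimodular function of the last $m$ decisions.

Altman, Gaujal and Hordijk [1, Theorem 3.1] extended this to one-step costs $f_n(a_1,\dots,a_n)$ that depend on the whole past. They assume that each $f_n$ is multimodular and increasing, and that the $f_n$ satisfy two compatibility conditions. (Our references to [1] follow the version dated May 26, 1999.) The theory was developed further in the monograph [2]. Murota [13] identified multimodularity with a form of L-convexity, and Hordijk and van der Laan [7] bounded the waiting time under periodic sequences that are not balanced. We know of no later version of the optimization theorem that removes the multimodularity of the one-step costs.

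Our first aim is to remove it. Theorem 3.1 asks only that the *cumulative* cost be nonnegative, increasing, multimodular and superadditive. One of the compatibility conditions of [1] is thereby weakened, and the other disappears. The conclusion covers the lower limit of the average cost as well as the upper limit.

Our second aim is to settle the role of the phase. The theorem of [1] is stated for every $\theta$, and in that generality it is false. For a given cost in our class, optimality can fail only at one critical rate and only on a null set of phases, and it never fails for $\theta=0$. Theorem 4.1 gives a necessary and sufficient arithmetic condition for $a^p(\theta)$ to be optimal for all costs. The condition is the same for the class of [1] as for our larger class.

We then pass from averages to finite horizons. If the cost is also finite and additive up to a constant, a balanced word is within a constant of the best word with the same length and the same number of admissions (Theorem 5.1). As an application, balanced admission minimizes the rate of lost work in a finite buffer of any size with independent stationary inputs. The one-step loss in that model need not be multimodular.

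Our lower bound is Hajek's averaging argument. The upper bound is harder, because uniform subadditive ergodic theorems fail for Sturmian sequences whose slope has unbounded partial quotients (Damanik and Lenz [4], Lenz [9]). We use a quantitative form of a packing argument of Lenz [10, Lemma 4.1]. For the special phase $\theta=p$, the convergence that we need is essentially known; see [9, Section 6] and [14, Section 5.3.3]. The new step treats a word that is rare at rate $p$ as a frequent word at a nearby rational rate, and then returns to $p$ by convexity.

## 2 Properties of multimodular functions and balanced sequences

Subsection 2.1 collects the facts on convexity that we need. Subsection 2.2 estimates how much of a balanced sequence is covered by copies of one of its factors.

Let $\mathbb N=\{0,1,\dots\}$. A *word* is an element $w$ of some $\mathbb N^n$. Its length is $|w|$, the sum of its entries is $S(w)$, and concatenation is written $uv$. A *block* is a run of consecutive entries. We write $\{x\}$ for the fractional part of $x$ and $\|x\|$ for its distance to $\mathbb Z$. Phases are taken modulo 1, and $\Theta$ is uniform on $[0,1)$. The terms increasing and decreasing are used in the weak sense.

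### 2.1 Multimodularity and convexity

Extend $f:\mathbb N^n\to[0,\infty]$ by $+\infty$ to $\mathbb Z^n$, and put

$$G_f(s_0,\dots,s_n)=f(s_1-s_0,\dots,s_n-s_{n-1}).$$

**Definition 2.1.** *The function $f$ is multimodular if, for all $s,t\in\mathbb Z^{n+1}$,*

$$G_f(s\wedge t)+G_f(s\vee t)\le G_f(s)+G_f(t).\tag{1}$$

This is the usual form of Hajek's definition when infinite values are allowed [11]. For finite functions it is equivalent to

$$f(x)+f(x+d+d')\le f(x+d)+f(x+d')\tag{2}$$

for distinct $d,d'$ in $\{-e_1,e_1-e_2,\dots,e_{n-1}-e_n,e_n\}$, whenever the four points lie in $\mathbb N^n$. Restrictions on the actions, such as $a_k\in\{0,1\}$, are expressed by the value $+\infty$.

For $z\in\mathbb R_+^n$, let

$$u^z_i(\theta)=\lfloor\theta+z_1+\dots+z_i\rfloor-\lfloor\theta+z_1+\dots+z_{i-1}\rfloor,\qquad \tilde f(z)=E f(u^z(\Theta)).$$

Then $Eu^z(\Theta)=z$, and $\tilde f=f$ on $\mathbb N^n$. The following result is known; see [5, Theorem 4.3], [1, Section 2.2] and, for infinite values, [12, Chapter 7].

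**Lemma 2.1.** *For fixed $z$, the vectors $u^z(\theta)$ are the vertices of a simplex on which $\tilde f$ is the linear interpolation of $f$. If $f$ is multimodular, then $\tilde f$ is convex.*

In particular, $\tilde f(EV)\le Ef(V)$ for multimodular $f$ and every bounded random vector $V$ in $\mathbb N^n$. Also, $\tilde f$ is lower semicontinuous, since $P(u^z(\Theta)=v)$ is continuous in $z$ for each $v$.

**Lemma 2.2.** *Let $f$ be multimodular.*

*(i) If $f$ is increasing, or decreasing, then so is $\tilde f$.*

*(ii) If $f$ is finite and $f(0)=0$, then $f$ is increasing.*

*Proof.* (i) Let $z\le z'$. If $f$ is increasing, multiply the coordinates of $u^{z'}(\Theta)$ by independent Bernoulli variables to obtain a vector $V$ with mean $z$. Then $\tilde f(z)\le Ef(V)\le\tilde f(z')$. If $f$ is decreasing, add to $u^z(\Theta)$ an independent bounded vector in $\mathbb N^n$ with mean $z'-z$, and argue in the same way.

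(ii) Let $s$ be the vector of partial sums of $a$, and let $i\le j$. Obtain $t$ from $s$ by subtracting 1 at the indices below $i$ and adding 1 at the indices from $j$ on. Then (1) reads

$$f(a+e_i)+f(a+e_j)\le f(a)+f(a+e_i+e_j).$$

Thus the increments of $f$ increase with $a$, and $f(a+e_i)-f(a)\ge f(e_i)-f(0)\ge0$. ∎

### 2.2 Factors of balanced sequences

For $r\ge0$, let $w^r_n(\theta)=(a^r_1(\theta),\dots,a^r_n(\theta))$. Shifting $a^r(\theta)$ by one place replaces $\theta$ by $\theta+r$.

Let $w$ be a word with partial sums $s_0=0,s_1,\dots,s_n$. The set

$$I_r(w)=\{\theta\in[0,1):w^r_n(\theta)=w\}$$

is defined by the inequalities $s_i\le\theta+ir<s_i+1$. It is therefore a half-open interval of length $\max(h_w(r),0)$, where

$$h_w(r)=1-\max_{0\le i,k\le n}\big(s_k-s_i-(k-i)r\big).\tag{3}$$

We call $w$ an *$r$-factor* if $h_w(r)>0$. Every block of every $a^r(\theta)$ is an $r$-factor, and there are finitely many $r$-factors of each length.

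Define $\gamma_r(w)$ as the probability that a copy of $w$ starts at one of the positions $1,\dots,|w|$ of $a^r(\Theta)$. This is the measure of $\bigcup_{0\le t<|w|}(I_r(w)-tr)$ modulo 1.

If $r=b/q$ in lowest terms, then $a^r(\theta)$ depends only on the interval $[j/q,(j+1)/q)$ that contains $\theta$. The shift permutes these intervals cyclically. Hence

$$\gamma_{b/q}(w)=1\quad\text{for every $b/q$-factor $w$ with }|w|\ge q.\tag{4}$$

**Definition 2.2.** *For irrational $p>0$, let*

$$\kappa^{\pm}(p,\theta)=\inf_{0\le i<k}\ k\,\Big(1\pm\big(\{\theta+kp\}-\{\theta+ip\}\big)\Big).$$

To interpret $\kappa^+$, put $j=k-i$. The block of $a^p(\theta)$ on the positions $i+1,\dots,k$ has the larger of its two possible sums exactly when $1+\{\theta+kp\}-\{\theta+ip\}<1$. That expression then equals $\{jp\}$, which is the frequency of such heavy blocks of length $j$. So a heavy block of frequency $\varepsilon$ cannot end before time $\kappa^+/\varepsilon$.

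**Lemma 2.3.** *For irrational $p>0$ we have $\kappa^+(p,0)\ge1$ and $\kappa^\pm(p,p)\ge 1/2$.*

*Proof.* For $j,j'\ge1$, the number

$$j'\{jp\}+j(1-\{j'p\})=j(\lfloor j'p\rfloor+1)-j'\lfloor jp\rfloor$$

is a positive integer. Hence $\max(j,j')\,(1+\{jp\}-\{j'p\})\ge1$. For $\theta=0$, take $(j,j')=(k,i)$; the case $i=0$ is trivial. For $\theta=p$, take $k+1$ and $i+1$ in either order and use $k+1\le2k$. ∎

**Lemma 2.4.** *Let $p>0$ be irrational and $N\ge1$. Let $r_-<p<r_+$ be the neighbors of $p$ among the fractions with denominator at most $N$.*

*(i) The set of $r$-factors of length $N$ is the same for all $r\in(r_-,r_+)$.*

*(ii) The word $w=w^p_N(\theta)$ satisfies at least one of the following:*

- *(a) $\gamma_p(w)\ge1/2$;*
- *(b) $w$ is an $r_+$-factor and $\gamma_p(w)\ge\kappa^+(p,\theta)$;*
- *(c) $w$ is an $r_-$-factor and $\gamma_p(w)\ge\kappa^-(p,\theta)$.*

We prove this lemma in Appendix A.

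## 3 The optimality of balanced policies for cumulative costs

A *cost* is a function $C$ from words to $[0,\infty]$ that vanishes on the empty word. It represents the total cost incurred while the decisions in the word are taken. Write $C_n$ for its restriction to $\mathbb N^n$. Throughout this section we assume:

- $\langle A\rangle$ Each $C_n$ is multimodular.
- $\langle B\rangle$ $C(uv)\ge C(u)+C(v)$ for all words $u,v$.

For a control sequence $a=(a_1,a_2,\dots)$ with values in $\mathbb N$, put $S_N=a_1+\dots+a_N$. Let $\underline g(a)$ and $\overline g(a)$ be the lower and upper limits of $C(a_1,\dots,a_N)/N$. Let $\underline\rho(a)$ and $\overline\rho(a)$ be those of $S_N/N$.

The setting of [1] is

$$C(a_1,\dots,a_N)=\sum_{n=1}^Nf_n(a_1,\dots,a_n),\tag{5}$$

with nonnegative functions $f_n$ such that:

- $\langle1\rangle$ Each $f_n$ is multimodular.
- $\langle2\rangle$ $f_n(a_1,\dots,a_n)\ge f_{n-1}(a_2,\dots,a_n)$.
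- $\langle3\rangle$ For every $a$ there is a sequence $b$ with $f_n(b_1,\dots,b_{n-m},a_1,\dots,a_m)=f_m(a_1,\dots,a_m)$ whenever $n>m$.

For a cost of the form (5), $\langle1\rangle$ implies $\langle A\rangle$, and repeated use of $\langle2\rangle$ gives $\langle B\rangle$. If the $f_n$ are increasing, so is $C$. We need no counterpart of $\langle3\rangle$.

Define

$$\psi_n(r)=\frac1nE\,C(w^r_n(\Theta))=\frac1n\tilde C_n(r,\dots,r),\qquad\psi(r)=\sup_n\psi_n(r).$$

By $\langle B\rangle$, the sequence $n\psi_n(r)$ is superadditive, so $\psi_n(r)\to\psi(r)$. By Subsection 2.1, the functions $\psi_n$ and $\psi$ are convex and lower semicontinuous, and they inherit any monotonicity of $C$.

Both bounds below compare $C$ with the sliding sum

$$B_m(w)=\frac1m\sum_{i=0}^{|w|-m}C(w_{i+1},\dots,w_{i+m}),$$

which is 0 if $|w|<m$. The blocks whose indices $i$ lie in one residue class modulo $m$ are disjoint. Applying $\langle B\rangle$ and $C\ge 0$ to each class, and averaging, gives

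$$C(w)\ge B_m(w).\tag{6}$$

### 3.1 Upper bounds

Let $M_m(r)$ be the largest cost of an $r$-factor of length $m$. It is finite when $\psi(r)<\infty$, since each $r$-factor has positive probability.

**Lemma 3.1.** *Let $\psi(r)<\infty$, and let $w$ be an $r$-factor of length $N\ge m$. Then*

$$C(w)\le B_m(w)+2M_m(r)+\frac{2N}{\gamma_r(w)}\big(\psi(r)-\psi_m(r)\big).$$

*Proof.* Let $L=2NJ$ and $W=w^r_L(\Theta)$. For each $0\le j<J$, select the first copy of $w$ that starts in $\{2jN+1,\dots,2jN+N\}$, if there is one. The selected copies are disjoint and lie in $W$. Their number $\nu$ has mean $J\gamma_r(w)$.

Cut $W$ at both ends of each selected copy. Each cut meets at most $m-1$ blocks of length $m$. So the sum of $B_m$ over all the pieces is at least $B_m(W)-2\nu M_m(r)$. Apply $\langle B\rangle$ to the pieces, and (6) to those that were not selected. This gives

$$C(W)\ge B_m(W)+\nu\big(C(w)-B_m(w)-2M_m(r)\big).$$

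Taking expectations, we obtain

$$L\psi(r)\ge(L-m+1)\psi_m(r)+J\gamma_r(w)\big(C(w)-B_m(w)-2M_m(r)\big).$$

Divide by $L$ and let $J\to\infty$. ∎

**Lemma 3.2.** *We have $\overline g(a^p(\theta))\le\psi(p)$ if $p$ is rational. The same holds for irrational $p$ under the following two conditions:*

- *(R) $\kappa^+(p,\theta)>0$, or $\psi(r)<\infty$ for some $r>p$;*
- *(L) $\kappa^-(p,\theta)>0$, or $\psi(r)<\infty$ for some $r<p$.*

*Proof.* We may assume $\psi(p)<\infty$. Put $w_N=w^p_N(\theta)$. We first choose rates $r_N\to p$ and a constant $\gamma>0$ such that, for large $N$, the word $w_N$ is an $r_N$-factor and

$$\gamma_{r_N}(w_N)\ge\gamma,\qquad\limsup_N\psi(r_N)\le\psi(p).\tag{7}$$

For rational $p$, take $r_N=p$ and use (4).

For irrational $p$, apply Lemma 2.4(ii). In case (a), take $r_N=p$. In case (b), take $r_N=p$ if $\kappa^+>0$, and $r_N=r_+$ otherwise. With the second choice, $\gamma_{r_N}(w_N)=1$ by (4), and (R) provides $r^*>p$ with $\psi(r^*)<\infty$. As $r_+\to p$, convexity gives, for large $N$,

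$$\psi(r_+)\le\psi(p)+\frac{r_+-p}{r^*-p}\big(\psi(r^*)-\psi(p)\big)=\psi(p)+o(1).$$

Case (c) is handled in the same way using (L). This proves (7).

Now fix $m$. The function $\theta\mapsto C(w^p_m(\theta))$ is a bounded step function. By Weyl's equidistribution theorem for irrational $p$, and by periodicity for rational $p$, we have $B_m(w_N)/N\to\psi_m(p)$.

For large $N$ we have $M_m(r_N)=M_m(p)$; for irrational $p$ this is Lemma 2.4(i) at length $m$. Also $\liminf_N\psi_m(r_N)\ge\psi_m(p)$ by lower semicontinuity. Lemma 3.1 at the rate $r_N$ therefore yields

$$\overline g(a^p(\theta))\le\psi_m(p)+\frac2\gamma\big(\psi(p)-\psi_m(p)\big).$$

The constant $\gamma$ does not depend on $m$, so we may let $m\to\infty$. ∎

### 3.2 Lower bounds

**Lemma 3.3.** *Let $a$ be a control sequence and $p\ge0$.*

*(i) Let $C$ be increasing. If $\underline\rho(a)\ge p$, then $\underline g(a)\ge\psi(p)$. If $\overline\rho(a)\ge p$, then $\overline g(a)\ge\psi(p)$.*

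*(ii) Let $C$ be decreasing. If $\overline\rho(a)\le p$, then $\underline g(a)\ge\psi(p)$. If $\underline\rho(a)\le p$, then $\overline g(a)\ge\psi(p)$.*

*(iii) Without monotonicity, $S_N/N\to p$ implies $\underline g(a)\ge\psi(p)$. If $a$ is bounded, then $\underline g(a)\ge\inf_r\psi(r)$.*

*Proof.* Fix $m$. By (6) and Jensen's inequality,

$$\frac{C(a_1,\dots,a_N)}N\ge\frac{N-m+1}{N}\,\frac{\tilde C_m(z^N)}m,\qquad z^N_t=\frac{S_{N-m+t}-S_{t-1}}{N-m+1}.\tag{8}$$

For $1\le t\le m$ we have

$$\frac{S_{N-m+1}-S_m}{N-m+1}\le z^N_t\le\frac{S_N}{N-m+1}.$$

For (i), take $0\le r<p$, or $r=0$ if $p=0$. The first hypothesis gives $z^N\ge(r,\dots,r)$ for all large $N$, and the second gives it for infinitely many $N$. By Lemma 2.2(i), the corresponding limit of the left side of (8) is at least $\psi_m(r)$. Take the supremum over $m$, let $r\to p$, and use lower semicontinuity. Part (ii) is proved in the same way with $r>p$.

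If $S_N/N\to p$, then $z^N\to(p,\dots,p)$. The first claim of (iii) follows from the lower semicontinuity of $\tilde C_m$. If $a$ is bounded, choose a subsequence that realizes $\underline g(a)$ and along which $S_N/N$ has a limit $r$. Along it, $z^N\to(r,\dots,r)$ for every $m$. Hence $\underline g(a)\ge\psi(r)$. ∎

### 3.3 Optimality of the balanced sequences

For an increasing cost, define the *critical rate* $p_c=\sup\{r\ge0:\psi(r)<\infty\}$, with $\sup\emptyset=0$.

**Theorem 3.1.** *Let $C$ be increasing and satisfy $\langle A\rangle$ and $\langle B\rangle$. Let $p\ge0$ and $\theta$ satisfy at least one of the following:*

- *(a) $p$ is rational;*
- *(b) $p\ne p_c$;*
- *(c) $p$ is irrational and $\kappa^+(p,\theta)>0$.*

*Then*

$$\underline g(a^p(\theta))=\overline g(a^p(\theta))=\psi(p).\tag{9}$$

*The sequence $a^p(\theta)$ minimizes $\underline g$ over all control sequences with $\underline\rho\ge p$, and it minimizes $\overline g$ over all those with $\overline\rho\ge p$.*

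*For every $p\ge 0$, these conclusions hold for $\theta=0$, for $\theta=p$, and for almost every $\theta$.*

*Proof.* By Lemma 3.3(i), it suffices to show that $\overline g(a^p(\theta))\le\psi(p)$. This is trivial if $\psi(p)=\infty$, and Lemma 3.2 covers rational $p$.

So let $p$ be irrational with $\psi(p)<\infty$. Condition (L) holds because $\psi$ is increasing. Under (b) we have $p<p_c$, so (R) holds. It also holds under (c). Lemma 3.2 now applies, and Lemma 2.3 covers the phases $0$ and $p$.

Finally, the integrable functions $X_n(\theta)=C(w^p_n(\theta))$ satisfy

$$X_{n+m}(\theta)\ge X_n(\theta)+X_m(\theta+np),$$

and the rotation by $p$ is ergodic. Kingman's theorem [8] then gives $X_n/n\to\sup_n EX_n/n=\psi(p)$ almost everywhere. ∎

There are analogous statements for decreasing costs and for costs that are not monotone.

**Theorem 3.2.** *Let $C$ satisfy $\langle A\rangle$ and $\langle B\rangle$, and let $p\ge0$.*

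*(i) Let $C$ be decreasing. Suppose that $p$ is rational, or $p\ne\inf\{r:\psi(r)<\infty\}$, or $p$ is irrational and $\kappa^-(p,\theta)>0$. Then (9) holds. The sequence $a^p(\theta)$ minimizes $\underline g$ subject to $\overline\rho\le p$, and $\overline g$ subject to $\underline\rho\le p$.*

*(ii) Without monotonicity, (9) holds for $\theta=p$. The sequence $a^p(p)$ minimizes $\underline g$ and $\overline g$ subject to $S_N/N\to p$. If $p$ minimizes $\psi$, then $a^p(p)$ minimizes them over all bounded control sequences.*

*Proof.* We again combine Lemmas 3.2 and 3.3, and only irrational $p$ with $\psi(p)<\infty$ needs attention. In (i), condition (R) follows from monotonicity, and (L) from the hypothesis. In (ii), both follow from Lemma 2.3. ∎

**Remark 3.1.** The criterion of [1, Theorem 3.1] is $\overline g$ under the constraint $\underline\rho\ge p$. Either of the two optimality assertions in Theorem 3.1 implies optimality in that sense. The second also covers the constraint on Abel means in [1, Corollary 4.2], since an upper Abel limit is at most the upper Cesàro limit.

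## 4 The role of the phase

We now show that condition (c) of Theorem 3.1 cannot be weakened, even under all the assumptions of [1]. In this section *optimal* has the meaning of [1]: minimizing $\overline g$ subject to $\underline\rho\ge p$.

**Theorem 4.1.** *For irrational $p>0$ and any phase $\theta$, the following are equivalent.*

*(i) $\kappa^+(p,\theta)>0$.*

*(ii) The sequence $a^p(\theta)$ is optimal for every increasing cost satisfying $\langle A\rangle$ and $\langle B\rangle$.*

*(iii) The sequence $a^p(\theta)$ is optimal for every cost (5) with finite, nonnegative, increasing $f_n$ satisfying $\langle1\rangle$, $\langle2\rangle$ and $\langle3\rangle$.*

*If $\kappa^+(p,\theta)=0$, there is a cost as in (iii) with $\overline g(a^p(0))\le1$ and $\overline g(a^p(\theta))=\infty$.*

*Proof.* Theorem 3.1 shows that (i) implies (ii), and (iii) is a special case of (ii). It remains to prove the last assertion.

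For $l\ge1$, choose $0\le i_l<k_l$ such that

$$\varepsilon_l=1+\{\theta+k_lp\}-\{\theta+i_lp\}\quad\text{satisfies}\quad k_l\varepsilon_l\le4^{-l}.$$

Put $j_l=k_l-i_l$. Then $\varepsilon_l=\{j_lp\}$, and the block of $a^p(\theta)$ on the positions $i_l+1,\dots,k_l$ has sum $\lfloor j_lp\rfloor+1$. Since $p$ is irrational and $\varepsilon_l\to0$, we have $j_l\to\infty$.

With the convention $a_i=0$ for $i\le0$, define

$$f_n(a_1,\dots,a_n)=\sum_{l\ge1}2^lk_l\Big(a_{n-j_l+1}+\dots+a_n-\lfloor j_lp\rfloor\Big)^+.$$

For each word only finitely many terms are nonzero, so $f_n$ is finite. Each term is a convex function of a difference of two partial sums, and hence satisfies (1). The functions are increasing, and $f_n(0,a_2,\dots,a_n)=f_{n-1}(a_2,\dots,a_n)$. This gives $\langle2\rangle$, and it gives $\langle3\rangle$ with $b=0$.

A block of length $j_l$ in $a^p(\Theta)$ has sum $\lfloor j_lp\rfloor+1$ with probability $\varepsilon_l$, and sum $\lfloor j_lp\rfloor$ otherwise. Shortening the block cannot increase its sum. Therefore

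$$Ef_n(w^p_n(\Theta))\le\sum_l2^lk_l\varepsilon_l\le1.$$

By Theorem 3.1, $\overline g(a^p(0))=\psi(p)\le1$. On the other hand, $f_{k_l}(w^p_{k_l}(\theta))\ge2^lk_l$. The average cost of $a^p(\theta)$ at time $k_l$ is thus at least $2^l$. ∎

The next result describes how often the condition holds.

**Theorem 4.2.** *Let $p>0$ be irrational. If $\inf_{j\ge1}j\{jp\}>0$, then $\kappa^+(p,\theta)>0$ for every $\theta$. Otherwise, $\kappa^+(p,\theta)=0$ for almost every $\theta$. The second case occurs for almost every $p$.*

*Proof.* Put

$$\delta_k(\theta)=\min_{0\le i<k}\big(1+\{\theta+kp\}-\{\theta+ip\}\big),\tag{10}$$

so that $\kappa^+=\inf_kk\delta_k$. Each term in (10) is positive and congruent to $(k-i)p$ modulo 1. It is therefore at least $\{(k-i)p\}$, which proves the first assertion.

Now suppose that $\inf_jj\{jp\}=0$, and let $Y(\theta)=\liminf_kk\delta_k(\theta)$. From $\delta_{k+1}(\theta)\le\delta_k(\theta+p)$ we get $Y(\theta)\le Y(\theta+p)$. By ergodicity, $Y$ is constant almost everywhere. It suffices to show, for each $\varepsilon\in(0,1)$, that $Y\le\varepsilon$ on a set of positive measure.

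Take a sequence of integers $q\to\infty$ with $q\eta\to0$, where $b=\lfloor qp\rfloor$ and $\eta=qp-b$. After dividing by a common factor, we may assume that $b$ and $q$ are coprime. Let $T=\lfloor\varepsilon/\eta\rfloor-q$, and consider the arcs

$$A_i=\{\theta:\{\theta+ip\}\ge1-\eta\},\qquad0\le i<T.$$

These arcs are disjoint. Indeed, suppose that $|tp-c|<\eta$ for integers $c$ and $0<t<T$. Then

$$|tb-qc|=|q(tp-c)-t\eta|<(q+t)\eta<1.$$

So $tb=qc$ and $q$ divides $t$. But then $|tp-c|=(t/q)\eta\ge\eta$, a contradiction.

On $A_i$ we have $(i+q)\delta_{i+q}\le(i+q)\eta\le\varepsilon$. The union of the arcs has measure $T\eta\to\varepsilon$. Hence the set of phases that belong to infinitely many of these unions has measure at least $\varepsilon$, and $Y\le\varepsilon$ on it.

For the last assertion, let $c_1,c_2,\dots$ be the partial quotients of $p$. The convergents of even index $n$ lie below $p$, and their denominators satisfy $q_n\{q_np\}<1/c_{n+1}$ [6]. The square of the Gauss map is ergodic, so $c_1,c_3,c_5,\dots$ is unbounded for almost every $p$. ∎

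The cost constructed in Theorem 4.1 depends on $(p,\theta)$. There is thus no conflict with Theorem 3.1, by which almost every phase is optimal for a fixed cost.

**Remark 4.1.** The proof of [1, Lemma 3.3] applies Weyl's theorem to an increasing limit of step functions. Such a limit need not be Riemann integrable, and this is where exceptional phases enter. Theorem 3.1 shows that the conclusion of [1] remains valid except at an irrational critical rate with $\psi(p_c)<\infty$.

The failure already occurs in a deterministic queue.

**Counter-example 4.1.** Let $p\in(0,1)$ be irrational with $\inf_jj^2\{jp\}=0$; for instance, $p=\sum_{l\ge1}10^{-l!}$. Consider the D/D/1 workload $x_n=(x_{n-1}-p)^++a_n$, with $x_0=0$. Take the barrier cost $f_n=\varphi(x_n-p)$, where $\varphi(x)=(1-x)^{-1/2}$ for $x<1$ and $\varphi(x)=\infty$ otherwise.

In terms of partial sums, $x_n-p=u-v$, where $u=s_n-np$ and $v=\min_{i<n}(s_i-ip)$. The meet of two vectors $s,s'$ gives the pair $(u\wedge u',v\wedge v')$. Their join gives $u\vee u'$ and a second component at least $v\vee v'$. Since $\varphi$ is convex and increasing, (1) follows. The $f_n$ are increasing, and they satisfy $\langle2\rangle$ and $\langle3\rangle$ with $b=0$.

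Along $a^p(\theta)$ we have $f_n=\delta_n(\theta)^{-1/2}\le\{\theta+np\}^{-1/2}$. So $a^p(0)$ has average cost $\psi(p)\le2$.

Let $U_\varepsilon$ be the union of the open arcs $\{\theta:\{\theta+ip\}>1-\{jp\}\}$ over all $i\ge0$ and $j\ge1$ with $(i+j)^2\{jp\}<\varepsilon$. Its closure contains every point $-ip$, so it is dense. By Baire's theorem, $\bigcap_mU_{1/m}$ is dense. On this set $\inf_nn^2\delta_n(\theta)=0$. Hence $f_n/n$ is unbounded and $\overline g(a^p(\theta))=\infty$. ∎

## 5 Finite horizons

Optimality of the average cost allows an error $o(N)$ in the total cost at time $N$. We show that the error is bounded under one more assumption:

- $\langle D\rangle$ The cost $C$ is finite, and $C(uv)\le C(u)+C(v)+K$ for a constant $K$ and all words $u,v$.

If $C$ is increasing and satisfies $\langle A\rangle$, $\langle B\rangle$ and $\langle D\rangle$, then $\psi(r)\le C_1(\lceil r\rceil)+K$. So $\psi$ is finite, convex and increasing, and hence Lipschitz on bounded intervals.

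**Theorem 5.1.** *Let $C$ be increasing and satisfy $\langle A\rangle$, $\langle B\rangle$ and $\langle D\rangle$. Let $p\ge0$, and let $\Lambda$ be a Lipschitz constant of $\psi$ on $[0,\lfloor p\rfloor+1]$. For every $\theta$ and $N$, the word $w=w^p_N(\theta)$ satisfies*

$$C(w)\le C(w')+2K+2\Lambda$$

*for all words $w'$ of length $N$ with $S(w')\ge S(w)$.*

*Proof.* For any nonempty word $v$, assumption $\langle D\rangle$ gives $C(v^j)\le j(C(v)+K)$. Lemma 3.3(iii), applied to the periodic sequence $vvv\cdots$, then yields

$$C(v)\ge|v|\,\psi\big(S(v)/|v|\big)-K.\tag{11}$$

Since $h_w$ is continuous, $w$ is an $r$-factor for some rational $r\in[\lfloor p\rfloor,\lfloor p\rfloor+1)$. Extend $w$ to a longer prefix $wv$ of a sequence $a^r(\theta')$, with length $L$ a multiple of the period. By $\langle B\rangle$ we have $jC(wv)\le C((wv)^j)$. Letting $j\to\infty$ and using (9) gives $C(wv)\le L\psi(r)$.

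The sums $S(w)$ and $S(v)$ differ from $Nr$ and $|v|r$, respectively, by less than 1. By $\langle B\rangle$ and (11),

$$C(w)\le L\psi(r)-C(v)\le N\psi(r)+\Lambda+K\le N\psi\big(S(w)/N\big)+2\Lambda+K.$$

Finally, $\psi$ is increasing, and (11) applies to $w'$. ∎

For the costs of [1], an explicit upper bound holds without $\langle D\rangle$.

**Theorem 5.2.** *Let $C$ be given by (5), with nonnegative increasing $f_n$ satisfying $\langle1\rangle$ and $\langle2\rangle$. For all $p\ge0$, $\theta$ and $N$,*

$$C(w^p_N(\theta))\le N\psi\big(\lceil Np\rceil/N\big).$$

*If $p<p_c$, the right side is $N\psi(p)+O(1)$.*

*Proof.* Let $v_n=w^p_N(\theta+(n-N)p)$ for $1\le n\le N$. This word ends with $w^p_n(\theta)$, so $f_n(w^p_n(\theta))\le f_N(v_n)$ by $\langle2\rangle$.

The $v_n$ are vertices of one simplex, as in Lemma 2.1. Hence $\sum_nf_N(v_n)=N\tilde f_N(z)$, where $z$ is their mean. Each coordinate of $Nz$ is a sum of $N$ consecutive terms of a balanced sequence with rate $p$. So each coordinate of $z$ is at most $r=\lceil Np\rceil/N$, and $\tilde f_N(z)\le\tilde f_N(r,\dots,r)$ by Lemma 2.2(i).

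By $\langle2\rangle$, the numbers $\tilde f_n(r,\dots,r)$ increase with $n$. Their Cesàro means are the $\psi_n(r)$, so they are all at most $\psi(r)$. This proves the inequality. For $p<p_c$, the convex increasing function $\psi$ has a finite right derivative at $p$, which gives the last claim. ∎

## 6 Applications of the optimization theorems

We first treat a loss criterion whose one-step costs need not satisfy $\langle1\rangle$. We then consider routing to two systems.

### 6.1 Admission control to a finite buffer

At epoch $k$, the controller admits $a_k$ customers. The $j$th admitted customer brings $\sigma_j$ units of work. Between the epochs $k-1$ and $k$, the server can process $\tau_k$ units. The buffer holds $K$ units, and any excess work is lost. Starting from $x_0=0$, the workload and the loss are

$$x_k=\min\big(K,(x_{k-1}-\tau_k)^++\xi_k\big),\qquad\ell_k=\big((x_{k-1}-\tau_k)^++\xi_k-K\big)^+,\tag{12}$$

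where $\xi_k=\sum_{S_{k-1}<j\le S_k}\sigma_j$.

We assume that $(\sigma_j)$ and $(\tau_k)$ are nonnegative stationary sequences, independent of each other, with $E\sigma_1<\infty$. The cost is the expected lost work,

$$C(a_1,\dots,a_N)=E(\ell_1+\dots+\ell_N).$$

The G/M/1/$K$ queue with stationary inter-arrival times is a special case. To obtain it, take $\sigma_j=1$ and $K$ an integer, and let $\tau_k$ count the points of an independent Poisson process between two epochs.

**Lemma 6.1.** *The expected lost work is increasing and satisfies $\langle A\rangle$, $\langle B\rangle$ and $\langle D\rangle$, with $K$ the buffer size. The function $\psi$ is Lipschitz with constant $E\sigma_1$.*

The proof is in Appendix B. Here $p_c=\infty$, so Theorems 3.1 and 5.1 give the following.

**Theorem 6.1.** *In this model, for every $p\ge0$ and every $\theta$, the sequence $a^p(\theta)$ minimizes both $\underline g$ and $\overline g$ among control sequences with $\underline\rho\ge p$. For every $N$, its expected loss in the first $N$ epochs is within $2K+2E\sigma_1$ of the minimum over all words of length $N$ with at least as many admissions.*

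Models with single buffers were treated in [3]. The negative result of [1, Counter-example 5.1] for finite buffers concerns the queue length, so it does not conflict with Theorem 6.1. The next example shows why we work with the cumulative loss.

**Counter-example 6.1.** Let $\sigma_j=4$, $\tau_k=1$ and $K=7$. From (12),

$$\ell_5(1,1,0,1,1)=3,\qquad\ell_5(0,1,1,0,1)=\ell_5(0,1,0,1,1)=\ell_5(1,1,1,0,1)=2.$$

With $x=(1,1,0,1,1)$, $d=-e_1$ and $d'=e_3-e_4$, inequality (2) would require $3+2\le2+2$. So $\ell_5$ is not multimodular, even on binary words. ∎

### 6.2 Routing to two systems

Let $a_k=1$ send the $k$th arrival to a system with cost $C^1$, and let $a_k=0$ send it to a system with cost $C^2$. The total cost is

$$C(a_1,\dots,a_N)=C^1(a_1,\dots,a_N)+C^2(1-a_1,\dots,1-a_N)$$

on binary words, and $+\infty$ on all other words.

**Corollary 6.1.** *If $C^1$ and $C^2$ satisfy $\langle A\rangle$ and $\langle B\rangle$, there is $p^*\in[0,1]$ such that $a^{p^*}(p^*)$ minimizes $\underline g$ and $\overline g$ over all routing sequences. In particular, this holds for the total loss in two queues as in Subsection 6.1, which need not be identical.*

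*Proof.* The map $(s_i)\mapsto(i-s_i)$ exchanges meets and joins, so $C$ satisfies $\langle A\rangle$. It clearly satisfies $\langle B\rangle$. Its function $\psi$ is lower semicontinuous and infinite on $(1,\infty)$, so it has a minimizer $p^*\in[0,1]$. Apply Theorem 3.2(ii). ∎

## Appendix A: Proof of Lemma 2.4

Write $r_-=b/q$ and $r_+=b'/q'$ in lowest terms. Consecutive Farey fractions satisfy $b'q-bq'=1$ [6]. Put $\eta=qp-b>0$ and $\eta'=b'-q'p>0$. Then

$$q\eta'+q'\eta=1,\qquad p=q\eta'\,r_-+q'\eta\,r_+.\tag{13}$$

**Proof of (i).** Let $w$ be any word of length $N$, with partial sums $s_i$. For $r\in(r_-,r_+)$, the numbers $s_i-ir$, $0\le i\le N$, are distinct, so their order does not depend on $r$. Hence there are fixed indices $i\ne k$ such that

$$h_w(r)=1-(s_k-s_i)+(k-i)r\qquad\text{on }[r_-,r_+].\tag{14}$$

The zero of this affine function is a fraction with denominator at most $N$, so it is not in $(r_-,r_+)$. This proves (i).

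**Spacing of the orbit.** Let $t$ and $c$ be integers with $0<t\le N$. Write $(t,c)=\alpha(q,b)+\beta(q',b')$ with integers $\alpha,\beta$. Then $tp-c=\alpha\eta-\beta\eta'$. The coefficients are not both positive, since $c/t\notin(r_-,r_+)$. This leaves two cases.

- If $\alpha>0\ge\beta$, then $|tp-c|\ge\eta$. If also $t<q$, then $\beta<0$ and $|tp-c|\ge\eta+\eta'$.
- If $\beta>0\ge\alpha$, then $|tp-c|\ge\eta'$. If also $t<q'$, then $\alpha<0$ and $|tp-c|\ge\eta+\eta'$.

Thus $\|tp\|\ge\min(\eta,\eta')$ for $0<t\le N$. Moreover, $\|tp\|\ge\eta$ for $0<t<q'$, and $\|tp\|\ge\eta'$ for $0<t<q$.

Now let $w=w^p_N(\theta)$, and let $\mu=h_w(p)>0$ be the length of $I_p(w)$. If $\mu\le\min(\eta,\eta')$, the $N$ translates that define $\gamma_p(w)$ are disjoint. Hence

$$\mu\le\min(\eta,\eta')\quad\Longrightarrow\quad\gamma_p(w)=N\mu.\tag{15}$$

If $\mu\ge\max(\eta,\eta')$, then the first $q'$ translates of a subinterval of length $\eta$ are disjoint. So are the first $q$ translates of a subinterval of length $\eta'$. By (13),

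$$\mu\ge\max(\eta,\eta')\quad\Longrightarrow\quad\gamma_p(w)\ge\max(q'\eta,q\eta')\ge\tfrac12.\tag{16}$$

**Proof of (ii).** By (i) and continuity, $h_w(r_-)$ and $h_w(r_+)$ are nonnegative. They are multiples of $1/q$ and $1/q'$, respectively. By (13) and (14),

$$\mu=q\eta'\,h_w(r_-)+q'\eta\,h_w(r_+).$$

If both values are positive, then $\mu\ge\eta+\eta'$, and (16) gives (a).

Suppose that $h_w(r_-)=0$. Then $w$ is an $r_+$-factor and $\mu\ge\eta$. In (14) we have $k>i$ and $(k-i)b/q=s_k-s_i-1$. So $k-i=dq$ and $s_k-s_i=db+1$ for an integer $d\ge1$. One of the $d$ consecutive blocks of length $q$ between $i$ and $k$ has sum at least $b+1$. By (3), $\mu\le1-(b+1)+qp=\eta$. Thus $\mu=\eta$.

If $\eta\ge\eta'$, then (16) gives (a). Otherwise (15) applies. Evaluating (14) at $p$ gives $\mu=1+\{\theta+kp\}-\{\theta+ip\}$, and so

$$\gamma_p(w)=N\mu\ge k\mu\ge\kappa^+(p,\theta).$$

This is (b).

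Finally, suppose that $h_w(r_+)=0$. Then $w$ is an $r_-$-factor and $\mu\ge\eta'$. Now $i-k=dq'$ and $s_i-s_k=db'-1$ for an integer $d\ge1$. Some block of length $q'$ has sum at most $b'-1$, so (3) gives $\mu=\eta'$. If $\eta'\ge\eta$, we obtain (a). Otherwise,

$$\gamma_p(w)=N\mu\ge i\big(1-\{\theta+ip\}+\{\theta+kp\}\big)\ge\kappa^-(p,\theta),$$

which is (c). ∎

## Appendix B: Proof of Lemma 6.1

The cost is finite, since $C(w)\le S(w)E\sigma_1$.

**Multimodularity.** We write the total loss as a minimum over a lattice and use Topkis's argument [15] that partial minimization preserves submodularity.

Fix $(\tau_k)$. For real numbers $y_0\le\dots\le y_n$, let $\mathcal L(y)$ be the total loss in (12) when $\xi_k=y_k-y_{k-1}$. We claim that $\mathcal L(y)$ is the minimum of $\sum_{k=1}^n(z_k-u_k)$ over all real $z,u$ satisfying

$$z_0=y_0,\quad u_k\le y_{k-1},\quad u_k\le z_{k-1}+\tau_k,\quad z_k\ge u_k,\quad z_k\ge y_k-K.\tag{17}$$

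The queue itself gives the feasible point

$$z^*_0=y_0,\qquad u^*_k=\min(y_{k-1},z^*_{k-1}+\tau_k),\qquad z^*_k=\max(u^*_k,y_k-K),$$

for which $x_k=y_k-z^*_k$ and $\ell_k=z^*_k-u^*_k$.

For any feasible point, put $D_k=\sum_{j\le k}(z_j-u_j-\ell_j)$. We show by induction that $D_k\ge(z_k-z^*_k)^+$, which is clear for $k=0$. From (17),

$$u_k-u^*_k\le(z_{k-1}-z^*_{k-1})^+\le D_{k-1}.$$

Therefore

$$D_k=D_{k-1}+(z_k-z^*_k)-(u_k-u^*_k)\ge z_k-z^*_k.$$

If $\ell_k=0$, then $D_k\ge D_{k-1}\ge0$. Otherwise $z^*_k=y_k-K\le z_k$, and again $D_k\ge0$. This completes the induction, and $D_n\ge0$ proves the claim.

Each constraint in (17) bounds a difference of two variables. So the feasible triples $(y,z,u)$ are closed under meet and join. The objective is linear. Taking the meet and the join of optimal triples for $y$ and $y'$ gives

$$\mathcal L(y\wedge y')+\mathcal L(y\vee y')\le\mathcal L(y)+\mathcal L(y').$$

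Extend $(\sigma_j)$ to a stationary sequence indexed by $\mathbb Z$, independent of $(\tau_k)$. Define $V$ by $V(0)=0$ and $V(j)-V(j-1)=\sigma_j$. By stationarity and independence,

$$G_{C_n}(s)=E\,\mathcal L\big(V(s_0),\dots,V(s_n)\big)\qquad\text{for }s_0\le\dots\le s_n.$$

Since $V$ is increasing, it commutes with meet and join. This proves (1) when $s$ and $t$ are both increasing, and otherwise the right side of (1) is infinite. Thus $\langle A\rangle$ holds. By Lemma 2.2(ii), $C$ is increasing.

**Concatenation.** Run (12) twice with the same inputs, once from $x_0\in[0,K]$ and once from $x'_0=0$. By induction, $x_k\ge x'_k$ and $\ell_k\ge\ell'_k$, and

$$(x_k-x'_k)+(\ell_k-\ell'_k)\le x_{k-1}-x'_{k-1}.$$

So the initial workload raises the total loss by an amount between $0$ and $K$.

Under a word $uv$, the inputs during $v$ are $(\sigma_{S(u)+j})_j$ and $(\tau_{|u|+k})_k$. They have the same joint law as the original inputs. Hence

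$$C(u)+C(v)\le C(uv)\le C(u)+C(v)+K,$$

which gives $\langle B\rangle$ and $\langle D\rangle$.

Finally, $\psi$ is convex and increasing on $[0,\infty)$, with $0\le\psi(r)\le rE\sigma_1$. All its slopes therefore lie in $[0,E\sigma_1]$. ∎
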